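\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\bbP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}

\title{\textsc{Sharp Minimax Regret for Bandit Convex Optimisation of Ridge Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

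\begin{document}
\maketitle

\begin{abstract}
We prove that the minimax regret over $n$ rounds against bounded convex losses
$f_t(x)=g_t(\ip{x,\theta})$, with adversarial links $g_t$ and a fixed unknown direction
$\theta\in\R^d$, is $O(d\sqrt{n\log n})$ on every convex body $\cK$.
This improves the bound $O(d\sqrt n\log(n\operatorname{diam}(\cK)))$ of Lattimore (2021)
and needs neither his Lipschitz condition nor any condition on the size of $\cK$.
On the Euclidean ball the new bound is optimal up to a constant factor once
$n\geq d^{2+\varepsilon}$, for any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

Fix a convex body $\cK\subset\R^d$ and a horizon $n\geq2$. Before play begins, an adversary
selects a unit vector $\theta$ and losses $f_1,\ldots,f_n:\cK\to\R$, all hidden from the learner.
Each $f_t$ must be:
\begin{enumerate}
\item[(a)] convex;
\item[(b)] bounded, with values in $[0,1]$; and
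\item[(c)] a ridge function in direction $\theta$, so that $f_t(x)=g_t(\ip{x,\theta})$ for some $g_t:\R\to\R$.
\end{enumerate}
In round $t$ the learner uses its past observations and private randomness to pick $x_t\in\cK$,
and is told $f_t(x_t)$. The quantity of interest is
\[
\Reg_n=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \sup_{x\in\cK}\
\E\left[\sum_{t=1}^n \big(f_t(x_t)-f_t(x)\big)\right].
\]
\citet{Lat21} introduced this problem and proved that
$\Reg_n=O(d\sqrt n\log(n\operatorname{diam}(\cK)))$ if the losses are also $1$-Lipschitz and
$\cK$ contains the unit ball. Our contribution is the next theorem.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $d\geq1$, $n\geq2$ and convex body $\cK\subset\R^d$,
\[
\Reg_n\leq C\,d\sqrt{n\log n}\,.
\]
\end{theorem}

The substance of the theorem is the power of the logarithm. The diameter and the Lipschitz
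condition are removed by standard devices. No further improvement in the logarithm is possible, as the following
bound shows. It is an application of the van Trees inequality, for which we claim no novelty,
and is proved in Section~\ref{sec:lower} for completeness.

\begin{proposition}\label{prop:lower}
If $\cK$ is the Euclidean unit ball and $n\geq d^2$, then $\Reg_n\geq c\,d\sqrt{n\log(en/d^2)}$
for a universal $c>0$, even when the losses are required to be $1$-Lipschitz.
\end{proposition}

The worst-case minimax regret is therefore of order $d\sqrt{n\log n}$ for $n\geq d^{2+\varepsilon}$.
When $n$ is close to $d^2$, a gap of at most $O(\sqrt{\log(2d)})$ remains.
The proof uses minimax duality and gives no efficient algorithm.

\paragraph{Related work}
To our knowledge the bound of \citet{Lat21} was the best available for this class. Later work on convex
ridge losses has studied Thompson sampling in the stochastic setting, where the Bayesian regret is
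$\tilde O(d^{5/2}\sqrt n)$ for monotone links \citep{BLS25} and $\tilde O(d^{9/2}\sqrt n)$ in general \citep{Li26}.
For linear losses the rate $d\sqrt{n\log n}$ was obtained by \citet{BCK12}.

For unrestricted convex losses, \citet{BDKP15} proved a bound of $O(\sqrt n\log n)$ when $d=1$.
In higher dimensions the bound $\tilde O(d^{5/2}\sqrt n)$ of \citet{Lat20} was recently improved to
$\tilde O(d^{3/2}\sqrt n)$ by \citet{BJLR26}, with a fifth power of the logarithm. No result for that class can imply
Theorem~\ref{thm:main}, because its regret is $\Omega(d^{4/3}\sqrt n)$ at long horizons \citep{RH26}.

We use the information-ratio method of \citet{RV16}, brought to convex bandits by \citet{BDKP15}
and extended to potentials other than entropy by \citet{LS19}. From \citet{Lat21} we take
two ideas: conditioning on $\theta$ as well as on the optimal action, and comparing losses along level sets of the posterior mean.
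His proof uses a separate design for each of logarithmically many level sets, and pays $d$ \emph{times} the number of scales.
Two new ingredients remove this cost. Lemma~\ref{lem:explore} gives a single design whose cost is $d$ \emph{plus} the number of scales.
The potential in Section~\ref{sec:info} then ensures that only $O(d)$ scales matter, whatever the horizon.

\paragraph{Notation}
The letters $C$ and $c$ denote positive universal constants that may change between occurrences.
The unit ball is $\BB$, the norm $\norm\cdot$ is Euclidean (Frobenius for matrices), and $\norm x_V^2=x^\top Vx$.
Variance is written $\Var$ and Shannon entropy $H$. We put $D=d+1$.
The probability density $\phi(u)=2\sin^2(\pi u)\one\{0\leq u\leq1\}$ is continuously differentiable on $\R$
and has Fisher information $\int(\phi')^2/\phi=4\pi^2$.
If $g(\ip{\cdot,\theta})$ is convex on a convex set, then $g$ is convex on the projection of that set, which we use without comment.

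\section{Spanners that respect an ordering}\label{sec:span}

Inequality \eqref{eq:span0} below says that $S_0$ is a volumetric spanner \citep{HKM13}, and its proof is the
exchange argument of \citet{BMV23}. Inequality \eqref{eq:spank} says that, with a few more points,
most of the spanning can be done by points whose height $h$ is not much below that of the target.
It follows from the familiar elliptical potential count \citep{DHK08}.

\begin{lemma}\label{lem:span}
Let $B$ be compact and let $a:B\to\R^d$ and $h:B\to(0,\infty)$ be continuous. There are multisets
$S_0,S_1,\ldots$ of points of $B$ with $|S_k|\leq Cd(k+1)$ such that for all $z\in B$, $\theta\in\R^d$ and $k\geq1$,
\begin{align}
\ip{\theta,a(z)}^2&\leq\sum_{x\in S_0}\ip{\theta,a(x)}^2\,,\label{eq:span0}\\
\ip{\theta,a(z)}^2&\leq4^{-k}\sum_{x\in S_0}\ip{\theta,a(x)}^2
+\sum_{x\in S_k:\,h(x)\geq h(z)/2}\ip{\theta,a(x)}^2\,.\label{eq:spank}
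\end{align}
\end{lemma}

\begin{proof}
Passing to a subspace, we may suppose that $a(B)$ spans $\R^d$. Let $S_0$ be a multiset of $2d$ points
maximising the determinant of $V_0=\sum_{x\in S_0}a(x)a(x)^\top$.
Since $\sum_{x\in S_0}\norm{a(x)}^2_{V_0^{-1}}=d$, some term of this sum is at most $1/2$.
Replacing that point by $z$ multiplies the determinant by at least $(1+\norm{a(z)}^2_{V_0^{-1}})/2$.
Hence $\norm{a(z)}_{V_0^{-1}}\leq1$, and Cauchy--Schwarz gives \eqref{eq:span0}.

To build $S_k$, start from $V=4^{-k}V_0$ and call $x$ uncovered if $\norm{a(x)}_{V^{-1}}>1$.
While uncovered points exist, choose one whose height is at least half the supremum of their heights,
put it in $S_k$ and add $a(x)a(x)^\top$ to $V$. Every step at least doubles $\det V$. After $N$ steps,
the inequality of arithmetic and geometric means gives
\[
2^N\leq\det(4^kV_0^{-1}V)\leq(1+4^kN/d)^d\,,
\]
so the process stops with $N\leq Cd(k+1)$. At the first moment that $z$ is covered, all points
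chosen so far have height at least $h(z)/2$. Cauchy--Schwarz with the matrix $V$ of that moment gives \eqref{eq:spank}.
\end{proof}

\section{Information ratio}\label{sec:info}

A single round of the Bayesian game is described by a \emph{model}. This consists of a random element $Z$ with law $p$
on a finite set, a point $z=z(Z)\in\cK$ whose support affinely spans $\R^d$, and for each value of $Z$ a
convex ridge function $f_Z:\cK\to[0,1]$ with a finite Lipschitz constant. Write
\[
\bar f=\E[f_Z]\,,\qquad\rho(x)=\bar f(x)-\E[f_Z(z)]\,,\qquad\rho_\star=\min_{x\in\cK}\rho(x)\,.
\]
Playing $x$ costs regret $\rho(x)$ and reveals a bit $Y$ with $\bbP(Y=1\mid Z)=1/4+f_Z(x)/2$.
The posterior law of $Z$ is denoted by $p_Y$.

Entropy alone is too weak a measure of progress, even when $d=1$. For instance, let $\cK=[0,1]$ and $L\geq2$, let $z=2^{j-L}$ with probability
proportional to $2^{-j}$ for $1\leq j\leq L$, and let $f_Z(x)=(1+|x-z|-z)/2$. Then $\rho(x)$ is of order
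$x+L2^{-L}$, while the expected drop in entropy is $O(x2^{-L})=O(\rho_\star\rho(x)/L)$.
The trouble comes from the heavy tail of $z$, so we add a term that responds to it.

\paragraph{The potential}
Identify $\cK$ with $\{1\}\times\cK\subset\R^D$. Given a parameter $A\geq1$ and an invertible $D\times D$ matrix $Q$, define
\begin{align*}
m_Q&=A\,\E\big[\norm{Qz}\one\{\norm{Qz}>1\}\big]\,,\\
T_Q&=A\,\one\{\norm{Qz}>1\}\left(Qz,\ \frac{(Qz)(Qz)^\top}{\norm{Qz}}\right)\in\R^D\times\R^{D\times D}\,,\\
J(p,Q)&=-\log|\det Q|+3m_Q-\sqrt{1+\norm{\E[T_Q]}^2}\,,
\end{align*}
and $\Phi(p)=\inf_QJ(p,Q)$. Roughly, $\Phi$ is the log-volume of an ellipsoid enclosing $z$, with a linear penalty
for the mass left outside. As $\norm{\E[T_Q]}\leq2m_Q$,
\begin{equation}\label{eq:J}
m_Q-1\leq J(p,Q)+\log|\det Q|\leq3m_Q\,.
\end{equation}
The spanning assumption makes $m_Q$ grow linearly in $\norm Q$, so $\Phi(p)$ is finite.
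Moreover $\Phi$ is concave, being an infimum of concave functions of $p$. The \emph{gain} from playing $x$ is
\[
G(x)=\big(H(p)-\E[H(p_Y)]\big)+\big(\Phi(p)-\E[\Phi(p_Y)]\big)\,,
\]
in which both brackets are nonnegative. The reduction below is proved in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:info}
Let $A\geq1$ and $\beta>0$. Suppose that for every model with $\rho_\star>0$, on any convex body in $\R^d$, there
is an action $x$ with $\rho_\star\rho(x)\leq\beta G(x)$. Then
$\Reg_n\leq C(1+\sqrt{\beta dn\log n})$ for all $n\geq\max(d,2)$.
\end{theorem}

\begin{proposition}\label{prop:main}
The hypothesis of Theorem~\ref{thm:info} holds with $\beta=Cd$ and $A=e^{Cd}$, for suitable universal constants.
\end{proposition}

These two statements prove Theorem~\ref{thm:main} for $n\geq d$. For $n<d$ it follows from $\Reg_n\leq n$.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:main}

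The ridge structure enters only through the next lemma.

\begin{lemma}\label{lem:explore}
Let $B\subset\R^d$ be compact and convex and let $h:B\to(0,\infty)$ be continuous and convex. Suppose that $h\leq\eta$ on
$o+\epsilon(B-o)$ for some $o\in B$ and $\epsilon\in(0,1]$. There is a discrete measure $\mu$ on $B$
of total mass at most $C(d+\log(1/\epsilon))$ such that every continuous convex ridge function $f:B\to\R$ satisfies
\[
-\min_Bf\leq10\eta+10^4\int_B\frac{(f-h)^2}{h}\dd\mu\,.
\]
\end{lemma}

\begin{proof}
The midpoint of a segment is a convex combination of any given point of the segment and an endpoint, with
weight at least $1/2$ on the given point. Hence, for continuous convex $f$,
\begin{equation}\label{eq:mid}
f\Big(\frac{x+x'}2\Big)\leq\frac12\min_{[x,x']}f+\frac12\max\{f(x),f(x')\}\,.
\end{equation}

\paragraph{Step 1: The measure}
Let $x_-$ minimise and $x_+$ maximise $h$. Along $[x_-,x_+]$ the function $h$ is constant on an initial piece, possibly
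a single point, and strictly increasing afterwards. For $x\in B$ let $Px$ be the last point of this segment with
$h(Px)=h(x)$, and let $Mx=(x+Px)/2$. The map $P$ is continuous and $h(Mx)\leq h(x)$.
Call $x$ \emph{opposite} if $h(Mx)<3h(x)/4$. Choose an opposite point $y$ for which $h(y)$ is at least half the
supremum of $h$ over opposite points, or take $y=x_+$ if there are none.

Let $S_0,S_1,\ldots$ be given by Lemma~\ref{lem:span} for $a(x)=(x-Px)/\sqrt{h(x)}$, and let $j_0=\lceil\log_2(1/\epsilon)\rceil$.
The measure $\mu$ is the sum of:
\begin{itemize}
\item unit masses at $o+2^{-j}(w-o)$ for $w\in\{x_-,x_+,y\}$ and $0\leq j\leq j_0+1$;
\item unit masses at $o$, $Py$ and $My$; and
\item masses $2^{-k}$ at $x$, $Px$ and $Mx$ for every $k\geq0$ and $x\in S_k$.
\end{itemize}
Its total mass is as claimed. Put $\Delta=-\min_Bf$, $\cE=(f-h)^2/h$ and $\delta=1/100$. Suppose for a contradiction
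that $\Delta>10\eta$ and $\int\cE\dd\mu<\delta^2\Delta$. Then
\begin{equation}\label{eq:point}
|f-h|\leq\delta\sqrt{2^k\Delta h}\quad\text{at every point of mass at least }2^{-k}\,.
\end{equation}
In particular, at points carrying a unit mass we have $|f-h|\leq\delta(h+\Delta)$ and $f\geq-\delta\Delta$.

\paragraph{Step 2: No minimiser lies on the three segments}
Suppose that $f(o+\lambda(w-o))=-\Delta$ with $w\in\{x_-,x_+,y\}$ and $\lambda\in[0,1]$.
At $o$ and $o+2^{-j_0}(w-o)$ we have $h\leq\Delta/10$, and so $f\leq\Delta/5$.
If $\lambda\geq2^{-j_0}$, take $j$ with $\lambda/2<2^{-j}\leq\lambda$. Otherwise take $j=j_0+1$.
Convexity in the first case and \eqref{eq:mid} in the second give $f(o+2^{-j}(w-o))\leq-2\Delta/5$,
which is impossible.

Let $z$ minimise $f$, let $\theta$ be the direction of $f$ and put $u(x)=\ip{\theta,x-z}$. Every zero of $u$ in $B$
minimises $f$. So $u$ has a constant nonzero sign on the union of the segments $[o,w]$, and hence on its convex hull.
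Multiply $\theta$ by a nonzero scalar to arrange that $u(Pz)=1$. Then $u>0$ on $[x_-,x_+]$ and on $[y,Py]$.
Where $u\geq0$, the function $f$ is a convex nondecreasing function of $u$.

\paragraph{Step 3: Opposite points are low}
Suppose $y$ is opposite. Since $f$ is monotone along $[y,Py]$,
\[
(1-\delta)h(y)-\delta\Delta\leq\min\{f(y),f(Py)\}\leq f(My)\leq\tfrac34(1+\delta)h(y)+\delta\Delta\,,
\]
which gives $h(y)\leq\Delta/10$. Every opposite point thus has height at most $\Delta/5$, and so
\begin{equation}\label{eq:opp}
h(Mx)\geq\tfrac34h(x)-\tfrac15\Delta\qquad\text{for all }x\in B\,.
\end{equation}

\paragraph{Step 4: Slopes}
Let $\ell=h(z)$ and let $k\geq0$ be the least integer with $R:=2^k\Delta\geq\ell$. Let
$S'=\{x\in S_k:h(x)\geq\ell/2\}$ if $k\geq1$, and $S'=\emptyset$ if $k=0$. For $x\in S'$ we have $R\leq2\ell\leq4h(x)$.
So by \eqref{eq:point}, for all $x\in S_0\cup S'$,
\begin{equation}\label{eq:triple}
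|f-h|\leq2\delta(h(x)+\Delta)\quad\text{at }x,\ Px\text{ and }Mx\,.
\end{equation}
All these $x$ have $u(x)\geq0$. Otherwise $[x,Px]$ would contain a minimiser of $f$, and
\eqref{eq:mid}, \eqref{eq:opp} and \eqref{eq:triple} would give the false inequality
\[
\tfrac34h(x)-\tfrac15\Delta-2\delta(h(x)+\Delta)\leq f(Mx)\leq\tfrac12(h(x)-\Delta)+\delta(h(x)+\Delta)\,.
\]
For $u(w)>0$ define $\sigma(w)=(f(w)+\Delta)/u(w)$. The slope of a chord of a convex function is nondecreasing in each
endpoint. Thus $\sigma(w)$ is nondecreasing in $u(w)$, and $|f(x)-f(Px)|\geq\sigma(Px)|u(x)-u(Px)|$ whenever $u(x)\geq0$.
We claim that
\begin{equation}\label{eq:slope}
\sigma(Px)\geq\Delta/2\quad(x\in S_0)\,,\qquad\qquad\sigma(Px)\geq R/8\quad(x\in S')\,.
\end{equation}

\emph{Case 1: $u(x_+)\leq u(x_-)$.} Here $u(x_+)\leq\min\{u(Px),1\}$, so
\[
\sigma(Px)\geq\sigma(x_+)\geq f(x_+)+\Delta\geq(1-\delta)(\ell+\Delta)\,,
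\]
and both bounds follow.

\emph{Case 2: $u(x_+)>u(x_-)$.} Now $\sigma(Px)\geq\sigma(x_-)\geq f(x_-)+\Delta\geq\Delta/2$.
Let $x\in S'$, so that $\ell>\Delta>10h(x_-)$. If $h(x)\leq\ell$, then $u(Px)\leq1\leq2h(x)/\ell$.
If $h(x)>\ell$, write $Pz=(1-\lambda)x_-+\lambda Px$ with $\lambda\in[0,1]$. Convexity gives $\ell\leq h(x_-)+\lambda h(x)$, while
$1=u(Pz)\geq\lambda u(Px)$. Again $u(Px)\leq2h(x)/\ell$.
By \eqref{eq:triple}, $f(Px)+\Delta\geq h(x)/2$. Therefore $\sigma(Px)\geq\ell/4\geq R/8$.

\paragraph{Step 5: The contradiction}
Since $h(x)=h(Px)$, every $x\in S_0\cup S'$ satisfies
\[
\ip{\theta,a(x)}^2\leq\frac{(f(x)-f(Px))^2}{\sigma(Px)^2h(x)}\leq\frac{2(\cE(x)+\cE(Px))}{\sigma(Px)^2}\,.
\]
The sum of $\cE(x)+\cE(Px)$ is at most $\delta^2\Delta$ over $S_0$ and at most $\delta^2R$ over $S'$.
By Lemma~\ref{lem:span} and \eqref{eq:slope},
\[
\frac1R\leq\frac1\ell=\ip{\theta,a(z)}^2
\leq4^{-k}\,\frac{8\delta^2}{\Delta}+\frac{128\delta^2}{R}\leq\frac{136\delta^2}R<\frac1R\,.\qedhere
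\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\gamma\in(0,1]$ be a universal constant to be chosen last. Suppose for a contradiction that $\rho_\star>0$ and
\begin{equation}\label{eq:contra}
G(x)<\frac\gamma d\,\rho_\star\rho(x)\qquad\text{for all }x\in\cK\,.
\end{equation}
We split the regret according to whether $z$ lies in a nearly optimal ellipsoid for $\Phi$. The outside is
handled by convexity alone and the inside by Lemma~\ref{lem:explore}. That lemma tolerates
$\epsilon=e^{-Cd}$, which lets us be wasteful. Throughout the proof, $a\lesssim b$ means $a\leq e^{Cd}b$,
where $C$ is universal and in particular does not depend on $A$ or $\gamma$.

\paragraph{Step 1: Normalisation}
Keeping $Y$ and $G$ as they are, subtract $\min\bar f$ from every $f_Z$. Then $\min\bar f=0$ and $\rho=\rho_\star+\bar f$,
and $F:=f_Z(z)$ has mean $-\rho_\star$. Choose $Q$ with
$J(p,Q)\leq\Phi(p)+\rho_\star^2\leq\Phi(p)+1$.
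A linear change of coordinates in $\R^D$ shifts $J$ and $\Phi$ by a constant, so we may assume $Q=I$.
Now $\cK$ lies in a hyperplane $\{\tau=1\}$, where $\tau$ is a linear functional.
Write $m=m_I$, $T=T_I$ and $\cT=\{\norm z>1\}$. Since $m_{I/6}\leq m/6$, comparing $I$ with $I/6$ in \eqref{eq:J} gives
$m-2\leq D\log6+m/2$. Hence $m\leq6D$.

By Pinsker's inequality, for $x\in\cK$,
\begin{equation}\label{eq:var}
\Var[f_Z(x)]\leq2\big(H(p)-\E[H(p_Y)]\big)\leq2G(x)\,.
\end{equation}
Let $\chi(v)=\sqrt{1+\norm v^2}$, whose Hessian is at least $\chi(v)^{-3}I$. Since $p_Y\leq3p$, the vector $\E[T\mid Y]$
has norm at most $6m\leq36D$. Using $\Phi(p_Y)\leq J(p_Y,I)$ in the last step,
\begin{align}
\big\Vert\E[T(f_Z(x)-\bar f(x))]\big\Vert^2
&=4\Var[Y]\;\E\big[\norm{\E[T\mid Y]-\E[T]}^2\big]\nonumber\\
&\lesssim\E\big[\chi(\E[T\mid Y])\big]-\chi(\E[T])
\leq G(x)+\rho_\star^2\,.\label{eq:cov}
\end{align}
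Let $\cC$ be the cone generated by $\cK$. Extend $f_Z$ to $\cC$ by $f_Z(x)=\tau(x)f_Z(x/\tau(x))$ and $f_Z(0)=0$, and
likewise $\bar f$. The extensions are convex, positively homogeneous and Lipschitz.

\paragraph{Step 2: Weights}
An \emph{inner weight} is a function $\psi$ of $Z$ with values in $[0,1]$ that vanishes on $\cT$ and has $A\E[\psi]\leq1$.
An \emph{outer weight} is a function
\[
\psi_\xi=\frac{\one_\cT}2\left(1+\frac{\ip{\xi,z}}{\norm z}\right),\qquad\norm\xi\leq1\,.
\]
Note that $\psi_\xi+\psi_{-\xi}=\one_\cT$. Define
\[
\rin=\E[\one_{\cT^c}\max(0,-F)]\,,\qquad\rout=\max_{\norm\xi\leq1}\max(0,-\E[\psi_\xi F])\,,\qquad r=\rin+2\rout\,.
\]
Then $r\geq-\E[F]=\rho_\star>0$. The contradiction will come from showing that $\rout\leq r/8$ and $\rin\leq r/2$.

For any weight $\psi$, the function $1-\psi$ is the sum of at most two outer weights and a $[0,1]$-valued
function vanishing on $\cT$. As $\E[F]<0$,
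\begin{equation}\label{eq:upper}
\E[\psi F]\leq-\E[(1-\psi)F]\leq r\,.
\end{equation}
Associate with $\psi$ the vectors
\[
v_\psi=A\,\E[\psi z]\in\cC\qquad\text{and}\qquad b_\psi(x)=A\,\E[\psi z\,(f_Z(x)-\bar f(x))]\,.
\]
We have $\tau(v_\psi)=A\E[\psi]\leq\max(1,m)\leq6D$. On $\cC'=\{x\in\cC:\tau(x)\leq12D^2\}$,
\begin{equation}\label{eq:b}
\norm{b_\psi(x)}^2\lesssim
\begin{cases}
A\,r(r+\bar f(x))&\text{if $\psi$ is inner,}\\
r(r+\bar f(x))&\text{if $\psi$ is outer.}
\end{cases}
\end{equation}
By homogeneity it suffices to check this for $x\in\cK$, where $G(x)\leq r(r+\bar f(x))$ by \eqref{eq:contra}.
For an inner weight, Cauchy--Schwarz gives $\norm{b_\psi(x)}^2\leq A\Var[f_Z(x)]$ and we apply \eqref{eq:var}.
For an outer weight, write $T=(T',T'')$. Then $A\psi_\xi z=(T'+T''\xi)/2$ and we apply \eqref{eq:cov}.

\paragraph{Step 3: A well-conditioned basis}
Fix a unit vector $\xi$. We show that $|\ip{\xi,v_\psi}|\gtrsim1$ for some weight $\psi$. Let
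\[
N=e^{16D}\,,\qquad Q'=\tfrac12(I+N\xi\xi^\top)\,,\qquad s=A\,\E\big[|\ip{\xi,z}|\,\one\{|\ip{\xi,z}|>1/N\}\big]\,.
\]
Since $\norm{Q'z}\leq\max(\norm z,N|\ip{\xi,z}|)$, we have $m_{Q'}\leq m+Ns$. Comparing $I$ with $Q'$ in \eqref{eq:J},
\[
m-2\leq D\log2-\log N+3m+3Ns\,,
\]
and $m\leq6D$ yields $s\geq1/N$.

If at least half of $s$ is contributed by $\cT^c$, there is an event $E\subset\cT^c$ with $A\bbP(E)\geq1/(4N)$
on which $\ip{\xi,z}$ has constant sign and magnitude above $1/N$. The inner weight $\psi=\one_E/\max(1,A\bbP(E))$ then has
$|\ip{\xi,v_\psi}|\geq1/(4N^2)$. Otherwise Cauchy--Schwarz gives
\[
\ip{\xi,v_{\psi_\xi}-v_{\psi_{-\xi}}}=A\,\E\left[\one_\cT\frac{\ip{\xi,z}^2}{\norm z}\right]\geq\frac1{4N^2m}\,,
\]
and one of these two outer weights will do.

The vectors $v_\psi$ form a compact set that spans $\R^D$. Choose $v_1,\ldots,v_D$ among them to maximise the absolute determinant of
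$V=(v_1,\ldots,v_D)$, which gives a barycentric spanner in the sense of \citet{AK08}. By Cramer's rule every $v_\psi$ has
coefficients in $[-1,1]$ in this basis. Hence $\norm{V^\top\xi}_1\gtrsim1$ for every unit vector $\xi$, and so $\norm{V^{-1}}\lesssim1$.

\paragraph{Step 4: The mean loss is small on a parallelepiped}
Let $U\in[0,1]^D$ have independent coordinates with density $\phi$, let $X=VU$ and let $\Lambda=\E[\bar f(X)]$.
The density $q$ of $X$ is supported in $\cC'$ and satisfies $\int\norm{\nabla q}^2/q\lesssim1$.

Convexity and homogeneity give $F\geq\ip{\nabla f_Z(x),z}$ for almost every $x\in\cC$. Let $w\geq0$ be continuously
differentiable on $\R^D$ and supported in $\cC'$. Multiply by $A\psi w(x)$, integrate over $x$ and take expectations.
After integrating the term involving $f_Z-\bar f$ by parts, this reads
\begin{equation}\label{eq:key}
A\,\E[\psi F]\int w\ \geq\ \int w\,\ip{\nabla\bar f,v_\psi}-\int\ip{\nabla w,b_\psi}\,.
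\end{equation}
Apply this to the weight that defines $v_i$ and to $w_i(x)=(V^{-1}x)_i\,q(x)$, for which $\int w_i=1/2$ and $\int\norm{\nabla w_i}^2/q\lesssim1$.
Euler's identity $\bar f(x)=\ip{\nabla\bar f(x),x}$, together with \eqref{eq:upper}, \eqref{eq:b} and Cauchy--Schwarz, shows that
\[
\Lambda=\sum_{i=1}^D\int w_i\ip{\nabla\bar f,v_i}\lesssim Ar+\sqrt{Ar(r+\Lambda)}\,.
\]
Solving for $\Lambda$ gives
\begin{equation}\label{eq:Lambda}
\Lambda\lesssim Ar\,.
\end{equation}

\paragraph{Step 5: Outside the ellipsoid}
Let $\psi$ be an outer weight and $\alpha=A^{-1/4}$. For $\lambda\in[0,1]$ the random vector $\alpha X+\lambda v_\psi$ lies in $\cC'$.
Its density $q_\lambda$ satisfies $\int\norm{\nabla q_\lambda}^2/q_\lambda\lesssim\alpha^{-2}$.
The function $\varphi(\lambda)=\int q_\lambda\bar f$ is continuously differentiable, with
\[
\varphi'(\lambda)=\int q_\lambda\ip{\nabla\bar f,v_\psi}\,,\qquad\varphi(0)=\alpha\Lambda\,,\qquad\varphi(1)\geq0\,.
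\]
By the mean value theorem some $\lambda\in[0,1]$ has $\varphi'(\lambda)\geq-\alpha\Lambda$. Take the least one.
Then $\varphi$ is nonincreasing on $[0,\lambda]$, so $\varphi(\lambda)\leq\Lambda$.
Now \eqref{eq:key} with $w=q_\lambda$, followed by \eqref{eq:b} and \eqref{eq:Lambda}, gives
\[
-A\,\E[\psi F]\lesssim\alpha\Lambda+\alpha^{-1}\sqrt{r(r+\Lambda)}\lesssim A^{3/4}r\,.
\]
Thus $\rout\lesssim A^{-1/4}r$. Fix $A=e^{Cd}$ with $C$ large enough that $\rout\leq r/8$.
With this choice, \eqref{eq:Lambda} becomes $\Lambda\lesssim r$.

\paragraph{Step 6: Inside the ellipsoid}
Let $\bar x=\E[X]$. If $\norm y_1\leq2$, then $1+\ip{y,U-\E[U]}$ takes values in $[0,2]$ and has mean one.
Reweighting by it moves the mean of $X$ to $\bar x+\Var[U_1]Vy$. By Jensen's inequality and $\bar f\geq0$, the value of $\bar f$ at this point
is at most $2\Lambda$. Since $\norm{V^{-1}}\lesssim1$, there is an $\omega$ with $1\lesssim\omega\leq1$ such that
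\[
\bar x+\omega x\in\cC\quad\text{and}\quad\bar f(\bar x+\omega x)\leq2\Lambda\qquad\text{whenever }\norm x\leq1\,.
\]
Let $x_0\in\cK$ satisfy $\bar f(x_0)=0$ and put
\[
\kappa=\frac r{r+200\Lambda}\,,\qquad
o=\frac{x_0+\kappa\bar x}{1+\kappa\tau(\bar x)}\in\cK\,,\qquad
\epsilon=\frac{\kappa\omega}{1+\kappa\tau(\bar x)+\kappa\omega}\gtrsim1\,.
\]
For $x\in\cK$ with $\norm x\leq1$, the point $o+\epsilon(x-o)$ is $x_0+\kappa(\bar x+\omega x)$ divided by a number that is at least one.
By subadditivity, $\bar f\leq2\kappa\Lambda\leq r/100$ there, and similarly at $o$. Therefore $\bar f\leq r/100$ on $o+\epsilon(B-o)$,
where $B$ is the convex hull of $o$ and $\{x\in\cK:\norm x\leq1\}$.

Apply Lemma~\ref{lem:explore} in the hyperplane $\{\tau=1\}$, with $h=\bar f+r/100$, $\eta=r/50$ and $f=f_Z+r/100$.
The measure $\mu$ does not depend on $Z$, and its mass is at most $Cd$ because $\log(1/\epsilon)\leq Cd$.
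By \eqref{eq:contra} and \eqref{eq:var}, $\Var[f_Z(x)]\leq200\gamma r\,h(x)/d$. Since $z\in B$ on $\cT^c$,
\[
\rin\leq\frac r{100}+\frac r5+10^4\int_B\frac{\Var[f_Z(x)]}{h(x)}\dd\mu(x)\leq\frac r4+C\gamma r\,.
\]

\paragraph{Summary}
For a sufficiently small universal $\gamma$ we obtain $r=\rin+2\rout\leq3r/4$, although $r>0$.
So \eqref{eq:contra} is false, and the proposition holds with $\beta=d/\gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

We use the integration by parts behind the van Trees inequality \citep{GL95}, which has been applied to linear bandits by
\citet{GB24}, among others. Let $k=\max(1,d-1)$ and let $\omega\in\R^k$ have coordinates $(U_i-1/2)/\sqrt k$, where the $U_i$ are independent
with density $\phi$. Then $\norm\omega\leq1/2$. If $d=1$, let $\ell_\omega(x)=(x-\omega)^2/2$. If $d\geq2$, let
$\ell_\omega(x)=1-\ip{x,\theta}$ with $\theta=(\omega,\sqrt{1-\norm\omega^2})$.
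The minimum of $\ell_\omega$ on $\BB$ is zero. Writing $x'$ for the first $k$ coordinates of $x\in\BB$,
\begin{equation}\label{eq:ell}
\norm{x'-\omega}^2\leq2\ell_\omega(x)\qquad\text{and}\qquad\norm{\nabla_\omega\ell_\omega(x)}^2\leq3\ell_\omega(x)\,.
\end{equation}
For $d\geq2$ this holds because $\norm{x-\theta}^2\leq2\ell_\omega(x)$, and the Jacobian of $\omega\mapsto\theta$ has
squared operator norm at most $4/3$ and range orthogonal to $\theta$.

Let $\zeta_1,\ldots,\zeta_n$ be independent with density $\phi$ and set
\[
L=1+\tfrac12\log(n/d^2)\,,\qquad a_t=\tfrac14e^{-(n-t)L/n}\,,\qquad f_t=a_t\ell_\omega+\zeta_t/2\,.
\]
These losses are $1$-Lipschitz and satisfy (a)--(c). It is enough to bound the Bayesian regret of a deterministic policy, which is
$R=\sum_tr_t$ with $r_t=a_t\E[\ell_\omega(x_t)]$.

The joint density of $\omega$ and the first $t-1$ observations is continuously differentiable and compactly supported in $\omega$.
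Let $S_t$ be the gradient in $\omega$ of its logarithm. Integration by parts gives $\E[\ip{x_t'-\omega,S_t}]=k$.
The contributions of the prior and of the individual observations to $S_t$ are martingale differences, so
\[
\E[\norm{S_t}^2]=4\pi^2k^2+16\pi^2\sum_{s<t}a_s^2\,\E[\norm{\nabla_\omega\ell_\omega(x_s)}^2]\,.
\]
By Cauchy--Schwarz and \eqref{eq:ell}, $k^2\leq Cr_tu_t$, where $u_t=(k^2+\sum_{s<t}a_sr_s)/a_t$.
Summing geometric series shows that $\sum_tu_t\leq(n/L)(4k^2e^L+R)$. Therefore
\[
n^2k^2\leq C\Big(\sum_t\sqrt{r_tu_t}\Big)^2\leq\frac{Cn}L\,R\,(4k^2e^L+R)\,.
\]
Since $k^2e^L\leq ek\sqrt{nL}$, it follows that $R\geq ck\sqrt{nL}$. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{sec:reduction}

\paragraph{Discretisation}
The problem is invariant under invertible affine maps, so by John's theorem we may assume $\BB\subset\cK\subset d\BB$.
Let $\cK'=(1-1/n)\cK$. Let $\Theta$ be a $1/(2dn^3)$-net of the unit sphere and $\cA\subset\cK'$ a $1/(2n^3)$-net of $\cK'$.
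As $n\geq d$, they can be chosen with $\log|\Theta|+\log|\cA|\leq Cd\log n$. Let $\cH$ be the set of sequences of $n$ convex $2n$-Lipschitz
ridge functions $\cK'\to[0,1]$ that share a direction in $\Theta$.

Consider losses satisfying (a)--(c). Since $\cK'+\BB/n\subset\cK$, each $g_t$ is convex and $[0,1]$-valued within distance $1/n$ of the
interval $\{\ip{x,\theta}:x\in\cK'\}$. It is therefore $2n$-Lipschitz within distance $1/(2n)$ of that interval.
Replacing $\theta$ by its nearest point in $\Theta$ thus produces a sequence in $\cH$ that is within $n^{-2}$ of the original on $\cK'$.

Our learner plays in $\cK'$ and, in round $t$, retains only a bit $Y_t$ drawn with mean $1/4+f_t(x_t)/2$.
Suppose that the loss incurred after each history is changed by at most $n^{-2}$. The law of the bits then changes by at most $1/n$ in total variation,
and the expected total loss by at most $2$. Also, by convexity, restricting the comparator to $\cK'$ costs at most $1$.
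Up to an additive constant, it suffices to bound the minimax regret against $\cH$.

\paragraph{Minimax duality}
There are finitely many deterministic policies mapping bit strings to $\cA$, and the regret is bounded. By the minimax theorem, it suffices
to give, for every finitely supported prior on $\cH$, one such policy with small Bayesian regret.
We may let this policy play anywhere in $\cK'$, since rounding its actions to $\cA$ changes each loss by at most $n^{-2}$.

Fix the prior. Let $\theta\in\Theta$ be the common direction and let $x_\star$ minimise $\sum_tf_t$ over $\cA$.
Let $W$ be uniform on $\{\pm e_1/2,\ldots,\pm e_d/2\}\subset\cK'$ and independent of everything else. Define
\[
Z=(\theta,x_\star,W)\qquad\text{and}\qquad z=(1-1/n)x_\star+W/n\,.
\]
The total loss of $z$ is within $2$ of the minimum over $\cK'$. Let $p_t$ be the law of $Z$ given $Y_1,\ldots,Y_{t-1}$.
Under $p_t$, the vector $W$ is still uniform and independent of $(\theta,x_\star)$.
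Because $Z$ determines $\theta$, the function $f_Z=\E[f_t\mid Z,Y_1,\ldots,Y_{t-1}]$ is a convex ridge function.
This defines a model on $\cK'$ in every round, whose posterior is $p_{t+1}$. Denote its regret and gain by $\rho_t$ and $G_t$.

\paragraph{Range of the potential}
Clearly $0\leq H(p_t)\leq Cd\log n$. Regard $z$ as a point of $\{1\}\times\R^d$, and let $e_0$ be the extra basis vector.
Since $\norm z\leq D$, taking $Q=I/D$ shows that $\Phi(p_t)\leq D\log D$.
For a lower bound, fix any $Q$. Pairing $W=e_i/2$ with $W=-e_i/2$ and using the triangle inequality, under $p_t$ we have
\[
\sum_{i=1}^d\norm{Qe_i}\leq2nd\,\E[\norm{Qz}]\qquad\text{and}\qquad
\norm{Qe_0}\leq\E[\norm{Qz}]+d\sum_{i=1}^d\norm{Qe_i}\,.
\]
Also $\E[\norm{Qz}]\leq1+m_Q$, as $A\geq1$. By Hadamard's inequality and \eqref{eq:J},
\[
J(p_t,Q)\geq m_Q-1-D\log\big(3nd^2(1+m_Q)\big)\geq-Cd\log n\,.
\]
Hence $|H(p_t)+\Phi(p_t)|\leq Cd\log n$ for all $t$. The expected gains telescope, so every policy has
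$\E[\sum_tG_t(x_t)]\leq Cd\log n$.

\paragraph{Bayesian regret}
Let $\lambda>0$. If $\min\rho_t\leq\lambda$, play a minimiser of $\rho_t$. Otherwise play the action supplied by the hypothesis.
In both cases $\rho_t(x_t)\leq\lambda+\beta G_t(x_t)/\lambda$. Consequently,
\[
\E\left[\sum_{t=1}^n\big(f_t(x_t)-f_t(z)\big)\right]=\E\left[\sum_{t=1}^n\rho_t(x_t)\right]
\leq n\lambda+\frac{C\beta d\log n}\lambda\,.
\]
The choice $\lambda=\sqrt{\beta d\log(n)/n}$ completes the proof. \qed

\end{document}
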